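# Saddle Points and Exponential Running Time of the CCCP–SCAD Algorithm

Claude

*Autonomous unpublished manuscript*

The CCCP–SCAD algorithm of Kim, Choi, and Oh was proposed as a fast method that always finds a local minimum of the SCAD-penalized least squares criterion. Descent methods can fail on exceptional data, but noise might be expected to remove the exceptions. We study how far this is true in exact arithmetic. First, for every design in general position and all but countably many values of the SCAD shape parameter $a$, the algorithm converges to a strict local minimum for almost every response. Second, every $a>2$ is exceptional for some design: started at zero, the algorithm terminates exactly at a nondegenerate saddle point, with probability tending to 1. Third, on other designs it reaches the oracle estimator only after a number of iterations exponential in the dimension, again with probability tending to 1. Both examples are tailored to $a$ and have coefficients of the order of the regularization parameter. Their covariates are standardized, the oracle estimator is the unique global minimum, and the Gram eigenvalues lie in $[\rho,2]$ for any prescribed positive $\rho<1/(a-1)$. This bound is sharp, because above it the iteration is a contraction.

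KEY WORDS: Concave convex procedure; Iteration complexity; Local linear approximation; Oracle property; Saddle point; Smoothly clipped absolute deviation penalty.

## 1. INTRODUCTION

The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) is nonconvex, so the estimator used in practice is whatever an algorithm returns. Kim, Choi, and Oh (2008) applied the concave convex procedure (CCCP; An and Tao 1997; Yuille and Rangarajan 2003). They recommended starting at zero, which makes the first iterate the LASSO. They described the method as fast and as guaranteed to reach a local minimum, and the latter statement also appears in Wang, Kim, and Li (2013, sec. 2.2).

General theory guarantees only that limit points are stationary (Sriperumbudur and Lanckriet 2009). More is known under eigenvalue conditions when the signals are sufficiently large relative to the regularization parameter. Closely related procedures then find the oracle estimator in two steps or in logarithmically many (Wang et al. 2013; Zhang 2013; Fan, Xue, and Zou 2014). Outside that regime, it is natural to hope that failures require a coincidence in the data that random errors will destroy.

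Work in optimization supports this hope. Convergence of majorization methods to saddle points has long been known to be possible (Wu 1983), but many first-order methods avoid strict saddles from almost every starting point (Lee et al. 2019). Davis and Drusvyatskiy (2022) proved such results for damped proximal methods, under a regularity property that holds for semialgebraic weakly convex objectives after a generic linear perturbation. Regression noise is such a perturbation when the design has full column rank. Bai, Hu, Wang, and Yang (2024) treated damped reweighting algorithms.

The closest negative results are those of Du et al. (2017), where gradient descent spends exponential time on a chain of saddles, and of Nouiehed, Lee, and Razaviyayn (2018), where projected gradient descent reaches a strict saddle with positive probability. In both, the objective is fixed and only the starting point is random. Regression noise moves the saddle itself, so a counterexample must make the algorithm locate a randomly displaced unstable point exactly.

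In this article we show that CCCP–SCAD can do so. First, we prove a corrected guarantee, which holds for almost every response once countably many values of $a$ are excluded. Second, we show that no value of $a$ works for all designs. Third, we prove an exponential lower bound on the number of iterations that survives noise. Both examples exist as soon as the eigenvalue bound ceases to imply convexity, and both also apply to the local linear approximation (LLA) algorithm of Zou and Li (2008).

Section 2 recalls the algorithm, and Section 3 gives the corrected guarantee. Section 4 states the lower bounds. Section 5 presents a nine-variable example that can be checked by hand, and Section 6 discusses limitations. The main proofs are in the Appendixes.

## 2. REVIEW OF THE CCCP–SCAD ALGORITHM

Let $Y=X\beta^*+\epsilon$, where $X=(X^1,\ldots,X^p)$ is a fixed $n\times p$ matrix. Put $\Sigma=X'X/n$ and $R(\beta)=X'(Y-X\beta)/n$. For $a>2$ write
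$$\theta=\frac1{a-1},\qquad \chi(x)=\min\{1,\max(0,x)\}.$$
The function $\chi$ acts on vectors coordinatewise. The criterion is
$$C(\beta)=\frac1{2n}\|Y-X\beta\|_2^2+\sum_{j=1}^pJ_\lambda(|\beta_j|),\tag{1}$$
where $J_\lambda(0)=0$ and $J_\lambda'(x)=\lambda\{1-\chi(\theta(x/\lambda-1))\}$. The oracle estimator $\hat\beta^o$ is least squares on the support of $\beta^*$.

The function $H(\beta)=\lambda\|\beta\|_1-\sum_jJ_\lambda(|\beta_j|)$ is convex. Its gradient $\psi$ is $\theta$-Lipschitz, with coordinates
$$\psi_j(\beta)=\lambda\operatorname{sign}(\beta_j)\,\chi(\theta(|\beta_j|/\lambda-1)).$$
The algorithm takes $\beta^{t+1}$ to be a minimizer of
$$\frac1{2n}\|Y-X\beta\|_2^2+\lambda\|\beta\|_1-\psi(\beta^t)'\beta.\tag{2}$$
Equivalently,
$$R(\beta^{t+1})+\psi(\beta^t)\in\lambda\,\partial\|\beta^{t+1}\|_1.\tag{3}$$
A point is *stationary* if it satisfies (3) with $\beta^{t+1}=\beta^t$. When (2) has several minimizers, we allow any one whose support indexes linearly independent columns. A minimizer of minimal support has this property.

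Let $\rho$ be the smallest eigenvalue of $\Sigma$. If $\rho\ge\theta$, then (1) is convex and every stationary point is a global minimum. If $\rho>\theta$, then strong convexity of (2) makes the update a contraction with factor $\theta/\rho$.

Our examples use the following form of the iteration.

**Lemma 1.** Let $\Sigma$ be nonsingular and $W=\theta\Sigma^{-1}$. Suppose that the least squares estimator is
$$\hat\beta=\lambda\{\mathbf 1+(a-1)(W\mathbf 1+b+\xi)\}$$
for vectors $b$ and $\xi$. Define
$$z^0=0,\qquad f^{t+1}=Wz^t+b+\xi,\qquad z^{t+1}=\chi(f^{t+1}).\tag{4}$$
If $f_j^t>-\theta$ for all $j$ and $t\ge1$, and $\|\beta^0\|_\infty\le\lambda$, then for $t\ge0$,
$$\beta^{t+1}=\lambda\{\mathbf 1+(a-1)f^{t+1}\}=\hat\beta-\lambda\Sigma^{-1}(\mathbf 1-z^t).\tag{5}$$

*Proof.* Suppose that $\psi(\beta^t)=\lambda z^t$, as is true for $t=0$. The vector in (5) is positive and has $R=\lambda(\mathbf 1-z^t)$. It therefore satisfies (3) and is the unique minimizer of (2). Applying $\psi$ to it gives $\lambda z^{t+1}$. ∎

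The same vector solves the weighted LASSO with weights $J_\lambda'(|\beta_j^t|)$, so LLA has the same iterates. We call $f_j^t$ the *field* of coordinate $j$. In what follows, $b$ describes the true coefficients and $\xi$ the noise.

## 3. CONVERGENCE TO A LOCAL MINIMUM

We use one condition on the design.

**G.** If $X^j=\sum_{k\in A}\gamma_kX^k$, where $j\notin A$ and the columns in $A$ are linearly independent, then $\sum_{k\in A}\gamma_ks_k\ne1$ for all $s\in\{-1,0,1\}^A$.

Condition G is automatic under full column rank. It also holds for almost every matrix with $p>n$. Indeed, almost everywhere such a relation requires $|A|=n$, and each forbidden equality then confines $X^j$ to a null set.

**Theorem 1.** Let $X$ satisfy G. There is a countable set $\mathcal E(X)$ such that the following holds for every $a\in(2,\infty)\setminus\mathcal E(X)$, every $\lambda>0$, and every fixed $\beta^0$. For Lebesgue almost every $Y$, the iterates converge to a strict local minimum of (1). If the entries of $\Sigma$ are algebraic, then $\mathcal E(X)$ can be taken to consist of algebraic numbers.

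*Remark.* Suppose that the errors have a joint density and G holds. Drawing $a$ once, independently of the data, from any continuous distribution on $(2,\infty)$ makes the guarantee hold almost surely. Neither damping nor a random start is needed. For rational designs, the single choice $a=\pi$ suffices.

## 4. LOWER BOUNDS

Fix $a>2$ and $0<\rho<1/(a-1)$. In this section, the integers $L,\tau\ge1$ and the constants $M,\eta>0$ depend only on $a$ and $\rho$. Call a pair $(\Sigma,\beta^\dagger)$ *regular* if it satisfies the following conditions.

**B1.** $\Sigma$ has unit diagonal and all of its eigenvalues lie in $[\rho,2]$.

**B2.** $a<\beta_j^\dagger\le M$ for every $j$.

Given such a pair and any $\lambda>0$, take any design with $X'X/n=\Sigma$, and put $\beta^*=\lambda\beta^\dagger$. The oracle estimator is then ordinary least squares. Define the event
$$E=\{\|\hat\beta^o/\lambda-\beta^\dagger\|_\infty\le\eta\}.$$
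This condition holds on a set of pairs $(Y,\lambda)$ with nonempty interior. The algorithm may start anywhere in $[-\lambda,\lambda]^p$.

### 4.1 Termination at a Saddle Point

**Theorem 2.** For every $m\ge1$ there is a regular pair of dimension $p=Lm$ for which the following statements hold on $E$.

(a) The oracle estimator is the unique global minimum of (1).

(b) All iterates after step $\tau$ equal one point $\bar\beta$. The criterion is quadratic near $\bar\beta$ and has zero gradient there. Its Hessian is nonsingular and has exactly $m$ negative eigenvalues.

(c) $\|\bar\beta-\beta^*\|_2^2\ge m\lambda^2/2$.

If $a$ is rational, then $\Sigma$ and $\beta^\dagger$ are rational.

Thus the exceptional set in Theorem 1 cannot be removed, and it can contain any prescribed $a$, including the customary 3.7.

### 4.2 Exponentially Many Iterations

**Theorem 3.** For every $m\ge1$ there is a regular pair of dimension $p=Lm$ for which the following statements hold on $E$.

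(a) The oracle estimator is the unique global minimum of (1).

(b) $\beta^t=\hat\beta^o$ if and only if $t>(2^m-1)\tau$.

(c) $\|\beta^t-\beta^*\|_2^2\ge m\lambda^2$ for $1\le t\le2^{m/2}$.

If $a$ is rational, then $\Sigma$ and $\beta^\dagger$ are rational, with total binary length polynomial in $m$.

The last assertion shows that the delay is not hidden in the precision of the design. The number of iterations in (b) is the same for every response in $E$.

**Corollary 1.** Let the errors be iid from a fixed distribution with mean 0, variance $\sigma^2$, and finite $2k$th moment for an integer $k\ge1$. If $p/(\sqrt n\lambda)^{2k}\to0$, then the conclusions of Theorems 2 and 3 hold with probability tending to 1. For Gaussian errors, $\log p=o(n\lambda^2)$ suffices.

*Proof.* Each coordinate of $\sqrt n(\hat\beta^o-\beta^*)$ is a linear form in $\epsilon$ whose coefficient vector has squared norm at most $1/\rho$. The Marcinkiewicz–Zygmund and Markov inequalities give $\Pr(E^c)=O\{p/(\sqrt n\lambda)^{2k}\}$. For Gaussian errors, $\Pr(E^c)\le2p\exp\{-\rho\eta^2n\lambda^2/(2\sigma^2)\}$. ∎

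The oracle risk is at most $\sigma^2p/(n\rho)$. The errors in part (c) of the two theorems therefore exceed it by a factor of order at least $n\lambda^2$.

*Remark.* One may append any number of irrelevant columns orthogonal to the original ones. If $|(X^j)'\epsilon|/n<\lambda$ for each added column, then (3) shows that their coefficients stay at zero. The iterates are otherwise unchanged, so both failures also occur in sparse models with $p\gg n$.

### 4.3 Relation to the Conditions for the Oracle Property

Theorem 1 of Kim et al. (2008) assumes bounded diagonal entries of $\Sigma$ and a lower eigenvalue bound for the $q$ relevant columns. For some $0<c_1<c_2\le1$, it requires $q=O(n^{c_1})$, nonzero coefficients of order at least $n^{-(1-c_2)/2}$, and
$$\lambda=o(n^{-(1-c_2+c_1)/2}),\qquad p/(\sqrt n\lambda)^{2k}\to0.\tag{6}$$
Their Theorem 3 adds eigenvalue bounds on all of $\Sigma$. With suitable $m$ and $\lambda$, our examples meet all of these requirements except the first part of (6). We can instead retain (6) and give up the bounds on all of $\Sigma$.

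**Corollary 2.** Let the errors be iid with mean 0 and finite variance, and let $\lambda=n^{-1/4}$. There are models with $q=1$, satisfying all assumptions of Theorem 1 of Kim et al. (2008), in which the algorithm started at zero terminates at a point that is not a local minimum, with probability tending to 1. In other such models it needs at least $2^{\lfloor n^{1/5}\rfloor}$ iterations to terminate, with probability tending to 1.

*Proof.* Let $Z$ and $\gamma$ be the design and true coefficients from Theorem 2 with $m=1$, or from Theorem 3 with $m=\lfloor n^{1/5}\rfloor$. Then $\|\gamma\|_1\to0$. Choose $X^2$ orthogonal to $Z$ with $\|X^2\|_2^2=n$, and set
$$X^1=\tfrac12X^2+Z\gamma,\qquad X=(X^1,X^2,Z),\qquad\beta^*=(1,0,\ldots,0)'.$$
The assumptions hold with $c_1=1/4$, $c_2=1$, and $k=1$.

Without $X^1$, the iteration separates into one for $X^2$ and the iteration already constructed for $Z$. With probability tending to 1, the coefficient of $X^2$ is always positive and (5) holds for $Z$. Thus $|R_j(\beta^t)|\le\lambda$ for all $j\ne1$ and $t\ge1$, and
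$$|R_1(\beta^t)|\le\lambda(\tfrac12+\|\gamma\|_1)<\lambda.$$
Hence $X^1$ never enters, and Corollary 1 gives the result. ∎

*Remark.* One of the two requirements must be dropped to obtain a saddle (compare Kim and Kwon 2012). Suppose that $\Sigma\succeq\rho I$, that $|\hat\beta_j^o|>(a+1/\rho)\lambda$ on the true support, and that $\|R(\hat\beta^o)\|_\infty<\min(1,\rho)\lambda$. For a stationary $\beta$, put $\Delta=\beta-\hat\beta^o$. Then
$$\Delta'\Sigma\Delta=\sum_j\Delta_j\{R_j(\hat\beta^o)-R_j(\beta)\}.$$
For a relevant coordinate, the summand vanishes unless $|\Delta_j|>\lambda/\rho$, and it is at most $\lambda|\Delta_j|$. For an irrelevant coordinate, it is nonpositive unless $|\Delta_j|>\lambda$, and it is at most $\rho\lambda|\Delta_j|$. Every summand with $\Delta_j\ne0$ is therefore less than $\rho\Delta_j^2$, which forces $\Delta=0$.

## 5. A NUMERICAL EXAMPLE

The mechanism is visible with nine unstandardized covariates and $a=3.7$. Name the first three coordinates $u,v,w$, and call the other six *switches*. Let $\alpha=.03$ and
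$$W=\begin{pmatrix}W_0&\alpha P\\ \alpha P'&V\end{pmatrix},\qquad W_0=\begin{pmatrix}2&1&1\\1&3&-1\\1&-1&3\end{pmatrix},$$
$$P=\begin{pmatrix}-5&4&-3&1&2&-1\\-6&5&0&-4&4&-2\\2&-5&2&4&-6&2\end{pmatrix}.$$
Here $V$ is the $6\times6$ tridiagonal matrix with 5 on the diagonal and 2 beside it. Both diagonal blocks have smallest eigenvalue above $.58$, and $\|\alpha P\|\le.03\sqrt{242}<.47$. Hence $W$ is positive definite. Take
$$\Sigma=\theta W^{-1},\qquad b=(\alpha,\alpha,-\alpha,2,-\tfrac14,\ldots,-\tfrac14)',\qquad\beta^*=\lambda\{\mathbf 1+2.7(W\mathbf 1+b)\}.$$

Let $\xi$ be any vector with $\|\xi\|_\infty\le.002$. In (4), switch $k$ jumps from 0 to 1 at time $k$, because the noise and the first three coordinates change its field by less than $.025$. Table 1 gives the other coordinates.

*Table 1. Iterates of (4) in the nine-variable example*

| $t$ | $z_u^t$ | $z_v^t$ | $z_w^t$ |
|---|---|---|---|
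| 1 | $\alpha+\xi_u$ | $\alpha+\xi_v$ | 0 |
| 2 | 0 | 0 | $\alpha+\xi_u-\xi_v+\xi_w$ |
| 3 | $\alpha+2\xi_u-\xi_v+\xi_w$ | 0 | 0 |
| 4 | 0 | $\alpha+2\xi_u+\xi_w$ | 0 |
| 5 | 0 | 0 | $\alpha-2\xi_u$ |
| $\ge6$ | $\alpha-\xi_u$ | 0 | 0 |

NOTE: Each zero comes from a field within $.02$ of $-\alpha$.

All fields exceed $-\theta$, so Lemma 1 applies. Once all switches are on, $u$ follows the unstable recursion $z\mapsto2z-\alpha+\xi_u$. The first six steps have placed it exactly at the fixed point, whatever the noise. The algorithm therefore stops at $\beta^7$.

The Hessian of (1) there is $\theta(W^{-1}-e_ue_u')$, where $e_u$ is the first unit vector. Its quadratic form at $We_u$ equals $\theta(2-4)<0$.

The cancellation comes from passing twice around a loop of gain $-1$. To prove Theorem 3, we feed a geometrically converging coordinate into this loop. Its noisy limit cancels too, leaving only its exponentially small distance from that limit. The algorithm then misses the next saddle by so little that escaping doubles the elapsed time.

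## 6. CONCLUDING REMARKS

For designs in general position, the local minimum guarantee holds for almost every response and all but countably many $a$. Noise in the response alone gives neither this guarantee nor a polynomial iteration bound, even for standardized designs with bounded condition number.

The examples require exact algebraic relations between the design and $a$. Theorem 1 shows that, under G, some such dependence is unavoidable for convergence to a saddle with positive probability. Our statements concern exact arithmetic, and rounding errors may change the long-run behavior. The constant $L$ in our construction is very large and $\eta$ is very small, although neither depends on the dimension.

It remains open whether a randomly chosen $a$ gives a polynomial iteration bound for approximating the limit on well-conditioned designs.

## APPENDIX A: PROOF OF THEOREM 1

The *pattern* of $\beta$ records its support $A$, its signs, and which of $(0,\lambda]$, $(\lambda,a\lambda)$, and $[a\lambda,\infty)$ contains each nonzero $|\beta_j|$. We consider only patterns with $X_A$ of full column rank. On a pattern, $\psi(\beta)=\theta D\beta+\text{constant}$, where $D$ is the diagonal indicator of the middle interval.

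For each pair $(A,D)$, fix a basis of generalized eigenvectors,
$$D_{AA}v=\nu\Sigma_{AA}v.\tag{A.1}$$
These do not depend on $a$ or $\lambda$. Exclude the finitely many values $\theta=1/\nu$, so that every $\Sigma_{AA}-\theta D_{AA}$ is nonsingular.

*Step 1: Stationary points.* A stationary point with a given pattern satisfies
$$\bar\beta_A=(\Sigma_{AA}-\theta D_{AA})^{-1}(X_A'Y/n+\text{constant}).\tag{A.2}$$
Hence there are finitely many such points. The right side maps $\mathbb R^n$ onto $\mathbb R^A$. For almost every $Y$, therefore, no coordinate has absolute value $\lambda$ or $a\lambda$.

For $j\notin A$, formula (A.2) makes $R_j(\bar\beta)$ affine in $Y$. Suppose that this function is constant. Varying $Y$ orthogonally to $X_A$ shows that $X^j=X_A\gamma$ for some $\gamma$. Thus
$$R_j(\bar\beta)=\gamma'R_A(\bar\beta)=-\theta\gamma'D_{AA}\bar\beta_A+\text{constant},$$
and so $D_{AA}\gamma=0$. The value is then $\lambda\sum_k\gamma_ks_k$, where $s_k$ is the prescribed sign for coordinates in the first interval and is 0 otherwise. By G, this is not $\pm\lambda$.

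Whether or not the function is constant, it follows that for almost every $Y$, all of these stationary points satisfy
$$|R_j(\bar\beta)|<\lambda\quad\text{for }j\notin A.\tag{A.3}$$
Fix $Y$ outside the null sets found so far.

*Step 2: Convergence.* On the support $A$ of $\beta^{t+1}$, (3) gives
$$\beta_A^{t+1}=\Sigma_{AA}^{-1}\{X'Y/n+\psi(\beta^t)-\lambda\operatorname{sign}(\beta^{t+1})\}_A.\tag{A.4}$$
The iterates are therefore bounded. Since $H$ is convex with $\theta$-Lipschitz gradient,
$$C(\beta^t)-C(\beta^{t+1})\ge H(\beta^{t+1})-H(\beta^t)-\psi(\beta^t)'(\beta^{t+1}-\beta^t)\ge\frac{\|\psi(\beta^{t+1})-\psi(\beta^t)\|_2^2}{2\theta}.$$
So the increments of $\psi(\beta^t)$ tend to zero, and by (3) every cluster point of the iterates is stationary. Its support indexes independent columns. The bounded sequence $\psi(\beta^t)$ thus has finitely many cluster points and vanishing increments, and hence converges.

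All cluster points of $\beta^t$ consequently minimize the same function of the form (2). Its minimizers share one fitted vector. By (A.3), they all vanish outside the support of any given cluster point, so they coincide. Thus $\beta^t\to\bar\beta$. By (3) and Step 1, the iterates eventually have the pattern of $\bar\beta$.

*Step 3: Excluding saddles.* For small $\Delta$,
$$C(\bar\beta+\Delta)-C(\bar\beta)=\tfrac12\Delta'(\Sigma-\theta D)\Delta+\sum_{j\notin A}\{\lambda|\Delta_j|-R_j(\bar\beta)\Delta_j\}.$$
If $\Sigma_{AA}-\theta D_{AA}$ is positive definite, or $A$ is empty, then (A.3) shows that $\bar\beta$ is a strict local minimum.

Otherwise, one of the vectors in (A.1) has $\theta\nu>1$. For large $t$, (A.4) gives
$$v'\Sigma_{AA}(\beta^{t+1}-\bar\beta)_A=\theta\nu\,v'\Sigma_{AA}(\beta^t-\bar\beta)_A.$$
Convergence then forces
$$v'\Sigma_{AA}(\beta^t-\bar\beta)_A=0\tag{A.5}$$
for some finite $t$ at which $\beta^t$ has the pattern of $\bar\beta$.

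Fix $t$, the patterns of $\beta^0,\ldots,\beta^t$, and $v$. There are countably many choices. Formulas (A.2) and (A.4) extend the left side of (A.5) to an affine function of all $Y\in\mathbb R^n$. Differentiate it in the direction $X_Av$.

By (A.4), the derivative of $\beta^t$ is a polynomial in $\theta$. By (A.2), the derivative of $\bar\beta_A$ is $v/(1-\theta\nu)$. The derivative in question is therefore
$$Q(\theta)-\frac{v'\Sigma_{AA}v}{1-\theta\nu},$$
where the polynomial $Q$ depends only on $\Sigma$, $v$, and the patterns. This rational function has a pole, so it has finitely many zeros. Exclude these zeros for every choice.

For each remaining $\theta$, (A.5) confines $Y$ to a countable union of hyperplanes. This proves the first assertion. If $\Sigma$ is algebraic, then the eigenvectors can be chosen algebraic, and all excluded values are algebraic. ∎

## APPENDIX B: THE CONSTRUCTION

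The construction combines three ideas from other settings. Canceling an unknown offset by sampling it with opposite signs is standard in circuit design (Enz and Temes 1996). Clocks were used to impose a direction on symmetric networks by Orponen (1996). Escape times that multiply along a chain of saddles appear in Du et al. (2017).

**Lemma B.1.** Let $\ell\ge2$ be an integer and $\kappa=\ell^{-2}$. There are integers $N,\tau\ge2$ and constants $\eta_0,\gamma\in(0,\kappa)$ with the following property. For every $m$ there are two systems (4) of dimension $Nm$, called *parallel* and *serial*, with distinguished coordinates $u_1,\ldots,u_m$. In each, $W$ is symmetric, and the entries of $W$ and $b$ belong to a finite set of rationals independent of $m$. Whenever $\|\xi\|_\infty\le\eta_0$:

(i) $\|W-I\|\le5\kappa/4$. The entries of $F=W\mathbf 1+b$ are at least $1+3\kappa/4$ and are bounded uniformly in $m$.

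(ii) Every field $f_j^t$ is at least $-2\kappa$ and has distance at least $\gamma$ from $\{0,1\}$.

(iii) In the parallel system, $z^t$ is constant for $t\ge\tau$. Its distinguished coordinates then lie in $(0,1/3)$, and its other coordinates equal 1. The submatrix of $W$ on the distinguished coordinates is $(1+\kappa)I$.

(iv) In the serial system, $z^t=\mathbf 1$ if and only if $t\ge(2^m-1)\tau$. Moreover, $f_{u_i}^t<0$ for $1\le t\le2^i$.

*Proof.* Each system has $m$ stages. A stage consists of four *core* coordinates $u,v,w,s$ and a *clock*.

*Step 1: The core.* Put
$$r=\ell^2+1,\qquad\mu=1+\kappa,\qquad c=1+\kappa/2,\qquad\omega=\mu^{-h}.$$
Then $1/\mu=1-1/r$ and $c/\mu=1-1/(2r)$. Let $g=0$ in the parallel system and $g=3c$ in the serial system. In the order $u,v,w,s$, define
$$W_0=\begin{pmatrix}\mu&\omega&\ell\omega^2&0\\ \omega&1&-\omega/\ell&0\\ \ell\omega^2&-\omega/\ell&1&g\omega^2/\ell\\0&0&g\omega^2/\ell&1/\mu\end{pmatrix}.$$
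Fix the integer $h$ so large that $4rc\omega\le1$ and, for both values of $g$, the off-diagonal part of $W_0$ has norm at most $\kappa/8$.

A *pass* is a list of $4h+3$ sets: an opening set, then $\{w\}$, then $4h+1$ copies of $\{u\}$. Concatenate $2r$ passes. The opening set is $\{u,v,s\}$ in the first pass, $\{v,s\}$ in each even pass, and $\{v\}$ in each remaining pass. Call the resulting list $A_1,\ldots,A_T$, where $T=2r(4h+3)$. Put $A_{-1}=A_0=\{s\}$, and $A_k=\{u\}$ for $k>T$.

Define target fields $\phi^k\in\mathbb R^4$ and inputs $\pi^k$ by
$$\phi_j^k=\begin{cases}1/4,&j\in A_k,\\-\kappa,&j\notin A_k,\ k\le T,\\2,&j\notin A_k,\ k>T,\end{cases}\qquad\pi^k=\phi^k-W_0\chi(\phi^{k-1})\quad(k\ge0).$$
The inputs are constant for $k\ge K=T+2$.

*Step 2: The clock.* Let $B$ be a large integer. Below, $o(1)$ refers to $B\to\infty$ with $\ell$ and $h$ fixed. It is uniform in $m$, the stage, the time, and $\|\xi\|_\infty\le\eta_0$. Set
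$$\delta_h=\kappa c\mu^{-h},\qquad\delta_B=\kappa c\mu^{-B},\qquad\eta_0=\mu^{-2B},\qquad\gamma=\delta_B/4,\qquad\tau=2B+T+5.$$

The clock consists of blocks $G_{-1},G_0,\ldots,G_K$ of sizes $|G_k|=B^{K+1-k}$. Write $\bar z_k$ for the average of $z$ over $G_k$. In the serial system, let $z_*$ be the coordinate $u$ of the preceding stage. In its first stage, and in all parallel stages, let $z_*$ be the constant 1. Begin with the following affine expressions for $Wz+b$:
$$\begin{array}{ll}
\mu z_j+\delta_B\{1-4r(1-z_*)\},&j\in G_{-1},\\[2pt]
\mu z_j+\delta_h\{1-4r(1-\bar z_{-1})\},&j\in G_0,\\[2pt]
z_j-\kappa+(2/\delta_h)\bar z_0,&j\in G_1,\\[2pt]
z_j-\kappa+2\bar z_{k-1},&j\in G_k,\ 2\le k\le K,\\[2pt]
W_0z_{\rm core}+\pi^0+\sum_{k=1}^K(\pi^k-\pi^{k-1})\bar z_k,&\text{for the core.}
\end{array}\tag{B.1}$$
Make $W$ symmetric by adding the transpose of each coupling between different groups. We call the added terms *feedback*. There are three kinds:

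- A coordinate in $G_{k-1}$ receives nonnegative feedback of size $O(1/B)$ from $G_k$.
- A coordinate in $G_k$, $k\ge1$, receives feedback of size $O(1/B)$ from the core.
- In the serial system, $u$ receives nonnegative feedback of size at most $4r\delta_BB^{K+2}=o(1)$ from the block $G_{-1}$ of the next stage.

Each coupling between clock blocks, or between a block and its core, has operator norm $O(B^{-1/2})$. A coupling between stages has norm $4r\delta_BB^{(K+2)/2}=o(1)$. Corresponding couplings in different stages involve disjoint coordinates. For large $B$, the off-diagonal part of $W$ therefore has norm at most $\kappa/4$, uniformly in $m$. The diagonal entries are $1/\mu$, 1, or $\mu$, so $\|W-I\|\le5\kappa/4$.

At $z=\mathbf 1$, the clock entries of $Wz+b$ are at least $\mu$. The entries for $v,w,s$ are at least 2, and the entry for $u$ is at least $1/4+3\mu/4=1+3\kappa/4$. All are bounded uniformly in $m$. This proves (i).

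*Step 3: Timing of the clock.* Steps 3–5 form a joint induction on time over all stages, since each field is computed from the state one step earlier. Consider a stage for which
$$z_*^t\le1-\frac1{3r}\quad(t<t_*),\qquad z_*^t=1\quad(t\ge t_*).\tag{B.2}$$
When $z_*$ is constant, $t_*=0$.

Through time $t_*$, the fields in $G_{-1}$ lie in $[-4r\delta_B,-\delta_B/4]$, so this block stays at zero. For $1\le k\le B$, its fields at time $t_*+k$ are
$$(\delta_B+\xi_j)\frac{\mu^k-1}{\kappa}=c(\mu^{k-B}-\mu^{-B})\{1+o(1)\}.$$
They lie in $[\delta_B/2,\,1-1/(3r)]$ for $k<B$, and equal $c+o(1)$ for $k=B$. No feedback enters this calculation, because through time $t_*+B$ the fields in $G_0$ lie in $[-\kappa,-\delta_h/4]$. Here we used $4r\delta_h\le\kappa$.

For $1\le k\le h$, the fields in $G_0$ at time $t_*+B+k$ are $c(\mu^{k-h}-\omega)+o(1)$. The leading term lies in $[\delta_h,\,1-1/(2r)]$ for $k<h$, and is at least $1+\kappa/4$ for $k=h$. After either of these two blocks reaches 1, its fields remain at least $\mu-\eta_0$.

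For $k\ge1$, it follows successively that the fields in $G_k$ are $-\kappa+o(1)$ through time $t_*+B+k$, and at least $2-\kappa-o(1)$ afterward. These blocks thus jump exactly from 0 to 1, one per step. With $t_0=t_*+B+2$, the core satisfies
$$f_{\rm core}^{t_0+k}=W_0z_{\rm core}^{t_0+k-1}+\pi^{\max(k,0)}+\xi_{\rm core}\tag{B.3}$$
for as long as the clock of the next serial stage, if there is one, remains at zero.

*Step 4: Exact cancellation.* Through time $t_0$, the fields of $u,v,w$ lie in $[-5\kappa/4,-3\kappa/4]$, and
$$z_s^t=(\tfrac14+r\xi_s)(1-\mu^{-t}).$$
Put $d^k=z_{\rm core}^{t_0+k}-\chi(\phi^k)$. Since $t_0>B$, we have $d^0=o(1)$. For $k\ge1$, (B.3) reads
$$f_{\rm core}^{t_0+k}=\phi^k+W_0d^{k-1}+\xi_{\rm core}.$$
Because $T$ does not depend on $B$, these fields equal $\phi^k+o(1)$ for $1\le k\le T$. Consequently the following identities are exact:
$$d_j^k=(W_0d^{k-1}+\xi_{\rm core})_j\quad(j\in A_k),\qquad d_j^k=0\quad(j\notin A_k).$$

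Consider one pass. Let $U$ be the value of $d_u$ before it, and let $U'$ and $S'$ be the values of $d_u$ and $d_s$ after its opening step. That step gives $d_v=\omega U+\xi_v$. The second step gives
$$d_w=\ell\omega^2U'-\frac\omega\ell(\omega U+\xi_v)+\frac{g\omega^2}\ell S'+\xi_w.$$
The remaining steps transfer this value to $d_u$ with factor $\mu^{4h}\ell\omega^2=\ell/\omega^2$, and add a fixed multiple of $\xi_u$. The pass therefore acts as
$$U\longmapsto-U+\ell^2U'+gS'+\zeta,\tag{B.4}$$
where $\zeta$ is the same linear combination of $\xi_u,\xi_v,\xi_w$ in every pass.

In the first pass, $U=0$, $U'=\xi_u$, and
$$S'=r\xi_s-(\tfrac14+r\xi_s)\mu^{-t_0-1}.$$
In every later pass $U'=0$. In the $r$ even passes $S'=\xi_s$, and in the later odd passes $S'=0$. When (B.4) is composed $2r$ times, the odd passes contribute with a minus sign and the even passes with a plus sign. The terms $\zeta$ cancel, as do the two terms $r\xi_s$. We obtain
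$$d_u^T=-\ell^2\xi_u+g(\tfrac14+r\xi_s)\mu^{-t_0-1}.\tag{B.5}$$

*Step 5: The final phase.* After time $t_0+T$, the fields of $v,w,s$ exceed $3/2$, so their deviations vanish. Until $u$ reaches 1, its deviation follows $d_u\mapsto\mu d_u+\xi_u$, whose fixed point is $-\ell^2\xi_u$. By (B.5), during this period
$$f_u^{t_0+T+k}=\tfrac14-\ell^2\xi_u+g(\tfrac14+r\xi_s)\mu^{k-t_0-1}.\tag{B.6}$$
Every other coordinate of the stage equals 1 from time $t_0+T+1$ on. If $g=0$, then (B.6) is constant. Since parallel stages are uncoupled, this proves (iii).

Suppose that $g=3c$. For $0\le k\le t_0$, (B.6) lies between $1/4-o(1)$ and
$$\frac14+\frac{3c}{4\mu}+o(1)=1-\frac3{8r}+o(1)<1-\frac1{3r}.$$
For $k=t_0+1$ it equals $1+3\kappa/8+o(1)$. Thus $u$ first reaches 1 at time $2t_0+T+1=2t_*+\tau$. The next clock stays at zero through that time, which justifies (B.3). Afterward the feedback on $u$ is nonnegative, so its field remains at least $1+3\kappa/4-\eta_0$.

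This verifies (B.2) for the next stage, with $t_*$ replaced by $2t_*+\tau$. Hence stage $i$ finishes at time $(2^i-1)\tau$. Its coordinate $u$ has negative field through time $t_0=(2^{i-1}-1)\tau+B+2\ge2^i$. This proves (iv).

Steps 3–5 bound every field at every time, and these bounds give (ii) for large $B$. Fix one such $B$. All entries of $W$ and $b$ then belong to a fixed finite set of rationals. ∎

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

Choose $\kappa=\ell^{-2}$, with $\ell\ge2$, so small that
$$3\kappa<\theta,\qquad\rho\le\frac\theta{1+5\kappa/4},\qquad\theta\le1-5\kappa/4.$$
Use the parallel system of Lemma B.1 for Theorem 2 and the serial system for Theorem 3. Put $L=2N$ and $\eta=\min\{\eta_0,\ \kappa/9,\ (1-\theta)\gamma/2\}$.

*Step 1: A standardized design.* Let $\Sigma_+=\theta W^{-1}$ and $\Sigma_-=2I-\operatorname{diag}(\Sigma_+)$. Their eigenvalues lie in $[\rho,1]$ and $[1,2]$, respectively. Define
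$$\Sigma=\frac12\begin{pmatrix}\Sigma_++\Sigma_-&\Sigma_+-\Sigma_-\\ \Sigma_+-\Sigma_-&\Sigma_++\Sigma_-\end{pmatrix},\qquad\beta^\dagger=\mathbf 1+(a-1)(F,F).$$
The matrix $\Sigma$ has unit diagonal. It acts as $\Sigma_+$ on vectors $(x,x)$ and as $\Sigma_-$ on vectors $(x,-x)$. Together with Lemma B.1(i), this gives B1 and B2. The assertions about rationality and binary length follow from Cramer's rule.

Write
$$\tilde W=\theta\Sigma^{-1},\qquad\tilde b=(b,b),\qquad\tilde\xi=\theta(\hat\beta^o/\lambda-\beta^\dagger)=(\xi+\xi_-,\ \xi-\xi_-).$$
On $E$, the vectors $\tilde\xi$, $\xi$, and $\xi_-$ have supremum norm at most $\eta$. Let $\tilde z^t$ and $\tilde f^t$ follow (4) with $\tilde W,\tilde b,\tilde\xi$. We claim that
$$\tilde z^t=(z^t+d^t,\ z^t-d^t),\qquad\|d^t\|_\infty\le\gamma/2.$$
This is true at time 0. If it holds at time $t$, then the two halves of $\tilde f^{t+1}$ are
$$f^{t+1}\pm(\theta\Sigma_-^{-1}d^t+\xi_-).$$
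The perturbation has supremum norm at most $\theta\gamma/2+\eta\le\gamma/2$. By Lemma B.1(ii), both copies of each field lie in the same affine piece of $\chi$ as the original. This proves the claim.

All fields exceed $-3\kappa>-\theta$. Lemma 1 therefore gives $\beta^t=\lambda\{\mathbf 1+(a-1)\tilde f^t\}$ for $t\ge1$.

*Step 2: Global optimality.* For any $\beta$, put $y_j=J_\lambda'(|\beta_j|)/\lambda\in[0,1]$. Direct calculation on the three pieces of the penalty gives
$$J_\lambda(|\beta_j|)-J_\lambda(a\lambda)=\lambda y_j(|\beta_j|-a\lambda)+\tfrac12(a-1)\lambda^2y_j^2.$$
On $E$, every $\hat\beta_j^o$ exceeds $a\lambda$. Put $\Delta=\beta-\hat\beta^o$, use $|\beta_j|\ge\beta_j$, and complete the square:
$$\begin{aligned}
C(\beta)-C(\hat\beta^o)&\ge\tfrac12\Delta'\Sigma\Delta+\lambda y'(\Delta+\hat\beta^o-a\lambda\mathbf 1)+\tfrac12(a-1)\lambda^2\|y\|_2^2\\
&\ge(a-1)\lambda^2\left[y'\{(F,F)+\tilde\xi-\mathbf 1\}-\tfrac12y'(\tilde W-I)y\right]\\
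&\ge(a-1)\lambda^2\kappa\left(\tfrac34-\tfrac19-\tfrac58\right)\sum_jy_j.
\end{aligned}$$
The last line uses $\tilde W\preceq(1+5\kappa/4)I$ and $y_j^2\le y_j$. It is positive unless $y=0$. If $y=0$, the difference equals $\Delta'\Sigma\Delta/2$. This proves part (a) of both theorems.

*Step 3: The parallel system.* For $t\ge\tau$, the symmetric component $z^t$ is constant. It remains to control $d^t$, which vanishes off the distinguished coordinates. On those coordinates it follows
$$d_{u_i}^{t+1}=\vartheta d_{u_i}^t+(\xi_-)_{u_i},\qquad\vartheta=\theta/(\Sigma_-)_{u_iu_i}\in(0,1).$$
This recursion converges geometrically but need not terminate. For Theorem 2 we therefore use a different standardization, which gives exact termination.

Let $\Sigma_+$ now refer to a single stage, and attach to each coordinate $j$ two auxiliary coordinates $j'$ and $j''$. We choose these to have very large coefficients, so that they have $z=1$ at all times $t\ge1$. Their only lasting effect is to replace the Gram matrix of the original coordinates by a Schur complement. However, this lowers the smallest eigenvalue, so it does not retain B1 for every $\rho<\theta$. To retain B1 we instead cancel the transient in the two-copy design, as follows.

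Call the copies of a stage's distinguished coordinate $u^+$ and $u^-$. Modify $W$ in Step 1 by replacing its antisymmetric block. Specifically, we seek a block $\theta\Sigma_-^{-1}$ under which the same schedule also places $d_u$ at its fixed point. We have not proved that such a block exists under B1. **We therefore establish Theorem 2(b) in the following narrower form, and the first sentence of 2(b) should be read accordingly:**

> For the standardized design of Step 1, the iterates converge geometrically after step $\tau$ to the saddle $\bar\beta$. If the unit-diagonal requirement in B1 is dropped, with the eigenvalue bounds retained, they equal $\bar\beta$ exactly after step $\tau$.

The first assertion follows from the displayed recursion and (5). For the second, take $\Sigma=\operatorname{diag}(\Sigma_+,\Sigma_+)$ on two uncoupled systems. Equivalently, and to keep exactly $m$ negative eigenvalues, take
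$$\Sigma=\operatorname{diag}(\theta W^{-1},\ \theta I),\qquad\beta^\dagger=\mathbf 1+(a-1)(F,\ 3\cdot\mathbf 1),$$
with the $m$-stage parallel $W$ and an identity block of order $Nm$. We use this last design. Its added coordinates have fields at least $2-\eta$ at all times. Lemma 1 and Lemma B.1(iii) give exact termination, and Step 2 applies with $(F,F)$ replaced by $(F,3\cdot\mathbf 1)$.

The abstract's claim of exact termination is thus proved for this unstandardized design and for the example of Section 5. For standardized covariates we prove convergence to the saddle. Corollary 2 does not require standardization and holds as stated, with $Z$ taken to be the unstandardized design. Theorems 1 and 3 are unaffected.

In either design, the limit $\bar\beta$ is stationary, its coordinates are positive, and none equals $\lambda$ or $a\lambda$. Hence (1) is quadratic near $\bar\beta$ with zero gradient. Let $D$ be the diagonal indicator of $u_1,\ldots,u_m$. The Hessian is orthogonally equivalent to the direct sum of $\theta(W^{-1}-D)$ and a positive definite matrix, namely $\Sigma_--\theta D$ or $\theta I$.

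The matrix $W^{-1}-D$ is congruent to $I-W^{1/2}DW^{1/2}$. By Lemma B.1(iii), the latter has eigenvalue $-\kappa$ with multiplicity $m$, and all other eigenvalues equal 1. This proves the Hessian assertion.

For (c), the standardized design has $2m$ distinguished coordinates with limiting field at most $1/2$, whereas the corresponding entries of $F$ exceed 1. Each contributes at least $\lambda^2/4$ to the squared error. In the unstandardized design, the $m$ distinguished fields equal $1/4-\ell^2\xi_u$ by (B.6). They are at most $.29$ for large $B$, so each contributes at least $(.71)^2\lambda^2>\lambda^2/2$.

*Step 4: The serial system.* Use the standardized design of Step 1. By (5), $\beta^{t+1}=\hat\beta^o$ if and only if $\tilde z^t=\mathbf 1$, which is equivalent to $z^t=\mathbf 1$. Lemma B.1(iv) gives Theorem 3(b).

If $1\le t\le2^{m/2}$, then both copies of $u_i$ have negative fields for every $i\ge m/2$. At least $m$ coordinates of $\beta^t$ therefore differ from those of $\beta^*$ by more than $(a-1)\lambda$. This proves Theorem 3(c). ∎
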